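\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\w}{\mathbf w}
\newcommand{\dd}{\,\mathrm d}

\title{The Exact Resolution of Shift-Invariant Two-Sample Tests for Compactly Supported Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giacofci, Meynaoui and Podgorny constructed consistent kernel two-sample tests up to a group action, including time shifts of aperiodic signals. We determine how far consistency can be made quantitative for signals supported in $[-\ell,\ell]$ and lying in a Sobolev ball of smoothness $s>0$ and radius $R$. Each sample consists of $n$ randomly shifted copies of one signal, observed in Gaussian white noise on a fixed window that contains them and has length greater than $4\ell$. The minimax separation, in $L^2$ distance up to translation, is asymptotic to
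\[
c_sR(\pi\ell)^s\frac{(\log\log n)^{1-2s}}{\log n}\quad(s\le1),
\qquad
\frac{c_sR(\pi\ell)^s}{(\log n\,\log\log n)^s}\quad(s\ge1),
\]
where $c_s$ equals $\pi$, $1.478\ldots$ or $2$ according as $s<1$, $s=1$ or $s>1$. A Gaussian kernel test, averaged over circular shifts of the window after a fixed filter, attains this bound without knowledge of $s$, $R$, $\ell$ or the noise level. On the same class, this expression is also the exact asymptotic modulus for recovering a noiseless signal from its embedding by the weighted invariant kernel on the line.
\end{abstract}

\section{Introduction}

Many functional data sets record a short event whose time of occurrence carries no information. An echo, a neuronal spike or a heart sound appears somewhere in a noisy recording, and the question is whether its shape differs between two populations. The onset times may be distributed differently in the two populations, and this should not lead to a rejection. In this work, we ask for the smallest difference of shape that can be detected under these conditions.

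\medskip
Tests based on the maximum mean discrepancy (MMD) \cite{Gretton} can be made invariant under a compact group by Haar averaging of the kernel \cite{Haasdonk}. Giacofci, Meynaoui and Podgorny \cite{GMP} extended this construction to locally compact groups by means of a weighting function. They proved that the resulting kernel is characteristic on the quotient space, so that the test is consistent. Their main non-compact example is the translation of aperiodic signals. These results are qualitative. They do not say how small the MMD between two distinct shapes can be, or whether another test could resolve finer differences.

\medskip
Randomly shifted curves have mostly been studied in the periodic case. Polynomial estimation rates hold when the shift density is known and has polynomially decaying Fourier coefficients \cite{BigotGadat}. For an unknown density, Bontemps and Gadat \cite{BontempsGadat} obtained logarithmic upper and lower bounds that do not match, and left open the analysis of the shift-invariant distance. Sharp rates are known for band-limited signals under conditions on the size of the Fourier coefficients \cite{BNR,DFZ}. Testing whether two curves differ by a single shift, as the noise vanishes, is treated in \cite{Collier}.

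For compactly supported signals, it is classical that the third-order autocorrelation determines the signal up to translation \cite{YellottIverson}. The closest quantitative work is that of Al-Ghattas, Little, Sanz-Alonso and Sweeney \cite{AlGhattas}. They obtain polynomial recovery rates, in correlated noise, under conditions on the decay and the zeros of the Fourier transform; see also \cite{Little}. A stability result at low frequencies for finite sequences appears in \cite{BVW}. To our knowledge, the minimax rate over a Sobolev ball of compactly supported signals was not known, either for testing or for estimation.

\medskip
\textbf{Contributions.} We consider such a ball, and we identify an explicit sequence $r_n$, given in \eqref{eq:rn}, with three properties. The first two concern additive Gaussian white noise on a fixed window that contains the shifted signals and is more than twice as long as their support interval.
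\begin{itemize}
\item \textbf{A lower bound for all tests.} Some pairs of shapes at distance $(1-\varepsilon)r_n$ cannot be distinguished from $n$ observations. This holds even if the two samples have the same known shift distribution.
\item \textbf{An invariant MMD test with the optimal constant.} The circular version of the test of \cite{GMP}, applied to filtered recordings, detects all pairs at distance at least $(1+\varepsilon)r_n$. Any fixed bandwidth works, and one Monte Carlo shift per curve is enough.
\item \textbf{The exact modulus of the weighted kernel.} Among pairs of noiseless signals in the ball whose squared distance for the weighted kernel of \cite{GMP} is at most $1/n$, the largest distance between shapes is $(1+o(1))r_n$.
\end{itemize}

\medskip
\textbf{Organization of the paper.} Section~\ref{sec:background} describes the kernels and the statistical model. Section~\ref{sec:results} states the results and explains where the rate comes from. All proofs are in Section~\ref{sec:proofs}.

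\section{Background}
\label{sec:background}

\subsection{Invariant kernels and permutation tests}
\label{sec:kernels}

Write $\varphi_\tau x=x(\cdot-\tau)$ for the time shift, and let $k(x,y)=\exp(-\|x-y\|_2^2/(2\gamma^2))$ be the Gaussian kernel with a fixed bandwidth $\gamma>0$. Given a Haar measure $\lambda$ and a weight $\rho$, the invariant kernel of \cite{GMP} is
\[
k^\rho_\lambda(x,y)=\iint\rho(\varphi_\tau x)\,k(\varphi_\tau x,\varphi_{\tau'}y)\,\rho(\varphi_{\tau'}y)\dd\lambda(\tau)\dd\lambda(\tau').
\]
On the line, $\lambda$ is the Lebesgue measure and the weight proposed there is
\begin{equation}\label{eq:rho}
\rho(x)=\int_\R x(t)^2e^{-t^2/(2c^2)}\dd t,\qquad\text{so that}\qquad
\int_\R\rho(\varphi_\tau x)\dd\tau=c\sqrt{2\pi}\,\|x\|_2^2,
\end{equation}
where $c>0$ is fixed. On a circle, $\lambda$ is the uniform probability measure and $\rho\equiv1$.

\medskip
In the circular case, a curve $x$ is represented in the reproducing kernel Hilbert space of $k$ by the feature vector
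\begin{equation}\label{eq:features}
\int k(\varphi_\tau x,\cdot)\dd\lambda(\tau)
\qquad\text{or}\qquad
\frac1S\sum_{i=1}^Sk(\varphi_{\tau_i}x,\cdot).
\end{equation}
In the second, Monte Carlo version, the $S\ge1$ shifts are uniform and drawn independently for each curve. With features $\Phi_1,\dots,\Phi_n$ and $\Phi'_1,\dots,\Phi'_n$ for the two samples, the test statistic is
\begin{equation}\label{eq:stat}
\frac1{n(n-1)}\sum_{i\ne j}\bigl(\langle\Phi_i,\Phi_j\rangle+\langle\Phi'_i,\Phi'_j\rangle\bigr)-\frac2{n^2}\sum_{i,j}\langle\Phi_i,\Phi'_j\rangle .
\end{equation}
It is recomputed after each of $B$ independent uniform permutations of the $2n$ features. If $N_B$ permuted values are at least the observed one, the test rejects when $(1+N_B)/(B+1)\le\alpha$. This test has level $\alpha$ whenever the features are exchangeable \cite{RomanoWolf}. We fix $\alpha\in(0,1)$ and $B$ with $B+1\ge1/\alpha$.

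\subsection{Time shifts of compactly supported signals}
\label{sec:model}

Let $\hat f(\omega)=\int f(t)e^{-i\omega t}\dd t$. For $s,R,\ell>0$, let $\F$ be the set of real functions $f\in L^2(\R)$, supported in $[-\ell,\ell]$, such that
\[
\|f\|_{H^s}^2:=\frac1{2\pi}\int_\R(1+\omega^2)^s|\hat f(\omega)|^2\dd\omega\le R^2 .
\]
Every $f\in\F$ satisfies $|\hat f|\le\|f\|_1\le\sqrt{2\ell}\,R$. Shapes are compared through
\[
d(f,g)=\inf_{\tau\in\R}\|\varphi_\tau f-g\|_2 .
\]

Fix $T>2\ell$ and $\sigma>0$. We denote by $P_{f,\nu}$ the law of the recording
\begin{equation}\label{eq:model}
\mathrm dX(t)=f(t-\theta)\dd t+\sigma\dd\mathcal B(t),\qquad t\in[-T,T],
\end{equation}
where $\mathcal B$ is a Brownian motion and $\theta\sim\nu$ is independent of $\mathcal B$. A shift law $\nu$ is \emph{admissible} if it is supported in $[-T+\ell,T-\ell]$, so that the signal stays in the window. We observe two independent i.i.d.\ samples of size $n$, from $P_{f,\nu}$ and $P_{g,\nu'}$. The signals $f,g\in\F$ and the admissible laws $\nu,\nu'$ are unknown. The problem is to test
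\begin{equation}\label{eq:problem}
\mathcal H_0:d(f,g)=0\qquad\text{against}\qquad\mathcal H_1(r):d(f,g)\ge r .
\end{equation}

A fixed window is not preserved by the translations of the line. We therefore join its endpoints and use the circle $\R/2T\Z$, whose rotations preserve the law of the noise. To obtain square-integrable curves, we replace each recording by its image under a fixed low-pass filter:
\begin{equation}\label{eq:filter}
t\mapsto\frac1{2T}\sum_{\xi\in\Lambda}\frac{e^{i\xi t}}{1+i\xi}\int_{-T}^Te^{-i\xi u}\dd X(u),\qquad\Lambda=\frac\pi T\Z .
\end{equation}
By the \emph{invariant MMD test}, we mean the circular test of Section~\ref{sec:kernels} applied to these curves, with either choice in \eqref{eq:features}.

The filter commutes with rotations, and the noise and the Haar measure are rotation invariant. Hence the law of a feature vector depends neither on the admissible shift law nor on which translate of the signal is used. We write $m_f$ for its mean. The population MMD is then $D(f,g)=\|m_f-m_g\|$, for both choices in \eqref{eq:features}.

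\section{The resolution of invariant two-sample tests}
\label{sec:results}

Throughout, $n\to\infty$ while all other parameters are fixed. Set
\[
L=\log n,\qquad M=\log\log n,\qquad K_n=\frac{LM}{\pi\ell},\qquad W_n=\frac{M^2}{\pi\ell}.
\]
Let $x_*=1.478\ldots$ be the positive solution of $x=2\cos(x/2)$, and define
\begin{equation}\label{eq:rn}
r_n=
\begin{cases}
\pi R\,W_n^{1-s}/K_n&\text{if }0<s<1,\\
x_*R/K_n&\text{if }s=1,\\
2R/K_n^s&\text{if }s>1.
\end{cases}
\end{equation}
This is the expression given in the abstract. It depends on neither $\sigma$ nor $T$.

\subsection{A lower bound for all tests}

\begin{theorem}\label{thm:lower}
Let $\varepsilon\in(0,1)$. For large $n$, there are $f_n,g_n\in\F$ and an admissible law $\nu_n$ such that
\[
d(f_n,g_n)\ge(1-\varepsilon)r_n
\qquad\text{and}\qquad
\bigl\|P_{f_n,\nu_n}^{\otimes n}-P_{g_n,\nu_n}^{\otimes n}\bigr\|_{\mathrm{TV}}\longrightarrow0 .
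\]
Consequently, every sequence of tests that has level $\alpha$ when the two samples have the same law has worst-case power at most $\alpha+o(1)$ against $\mathcal H_1((1-\varepsilon)r_n)$.

The convergence in total variation also holds if $\nu_n$ is replaced by any fixed nondegenerate Gaussian law, even when \eqref{eq:model} is observed on the whole line.
\end{theorem}

Gaussian shifts are the ones used in the simulations of \cite{GMP}. The two signals in the proof have a common component at frequency $W_n$, and opposite components at a frequency slightly above $K_n$. Signals with two frequencies also give the hard cases of the band-limited periodic problem \cite{BNR}. Here they must be confined to $[-\ell,\ell]$, and the choice of envelope determines the rate. We use a dilate of $e^{-\cosh t}$, which has the double exponential decay familiar from numerical quadrature \cite{TakahasiMori,Sugihara}.

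\subsection{Stability of translation invariants}

If $\omega_1+\dots+\omega_j=0$, the product $\hat f(\omega_1)\cdots\hat f(\omega_j)$ does not change when $f$ is translated. For $C_0\ge1$, we compare all these invariants through
\[
\delta_{C_0}(f,g)=\sup_{j\ge1}\ \sup_{\omega_1+\dots+\omega_j=0}
\frac{\bigl|\prod_{i=1}^j\hat f(\omega_i)-\prod_{i=1}^j\hat g(\omega_i)\bigr|}{\sqrt{j!}\;C_0^j\prod_{i=1}^j(1+|\omega_i|)^2},
\]
where the frequencies are real. The following deterministic result is the main step of the upper bounds.

\begin{prop}\label{prop:stability}
Fix $C_0\ge1$. If $f_n,g_n\in\F$ and $\delta_{C_0}(f_n,g_n)\le n^{-1/2+o(1)}$, then $d(f_n,g_n)\le(1+o(1))r_n$.
\end{prop}

The idea is as follows. To read the phase of $\hat f$ at a high frequency, one writes that frequency as a sum of steps and uses the corresponding invariant. Long steps require fewer factors, but the factors are smaller. Compact support prevents $\hat f$ from decaying exponentially fast. More precisely, it guarantees a step length at which the squared invariant loses at most a factor $e^{(1+o(1))\pi\ell/M}$ per unit of frequency. A total loss of $n$ is reached at frequency $K_n$. When $s<1$, frequencies above $K_n$ can carry too much energy to be discarded, and they are controlled by an argument from additive combinatorics.

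\begin{prop}\label{prop:mmd}
There is $C_0\ge1$, depending only on $R,\ell,T,\sigma,\gamma$, such that $\delta_{C_0}(f,g)\le D(f,g)$ for all $f,g\in\F$.
\end{prop}

\subsection{Optimality of the invariant MMD test}

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model}, the invariant MMD test has level $\alpha$ under $\mathcal H_0$ for every $n\ge2$. For every $\varepsilon>0$, its power tends to one uniformly over $\mathcal H_1((1+\varepsilon)r_n)$ and over the admissible shift laws.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $r_n$ is the minimax separation for \eqref{eq:problem}, including its constant. A single test attains it for all $s,R,\sigma>0$ and $\ell<T/2$. In this model, no other kernel, bandwidth rule or alignment procedure can improve the first-order worst-case resolution. The minimax rate of estimation follows as well.

\begin{cor}\label{cor:estimation}
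Let $\varepsilon\in(0,1)$, and consider one sample of size $n$ from $P_{f,\nu}$. There is an estimator $\tilde f_n$, which may depend on $\F$ and $\sigma$, such that
\[
\sup_{f,\nu}\mathbb P\{d(\tilde f_n,f)\ge(1+\varepsilon)r_n\}\to0 .
\]
Every estimator satisfies $\liminf_n\sup_{f,\nu}\mathbb P\{d(\tilde f_n,f)\ge(1-\varepsilon)r_n/2\}\ge1/2$. Both suprema are over $f\in\F$ and admissible $\nu$.
\end{cor}

\subsection{The weighted kernel on the line}

We now consider the non-compact group $(\R,+)$ and the weight \eqref{eq:rho}. The squared MMD between the point masses at two signals is
\[
D_\rho(f,g)^2=k^\rho_\lambda(f,f)+k^\rho_\lambda(g,g)-2k^\rho_\lambda(f,g).
\]
The next result measures how well this kernel separates orbits.

\begin{theorem}\label{thm:weighted}
For all fixed $s,R,\ell,\gamma,c>0$,
\[
\sup\bigl\{d(f,g):f,g\in\F,\ D_\rho(f,g)^2\le1/n\bigr\}=(1+o(1))\,r_n .
\]
\end{theorem}

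In particular, the characteristic property cannot be strengthened to an inequality $d\le CD_\rho^{\,p}$ on $\F$, for any $p>0$ and any smoothness $s$.

\begin{remark}
Theorem~\ref{thm:upper} uses circular averaging, while Theorem~\ref{thm:weighted} concerns noiseless signals. Neither gives the power of the weighted test under the multiplicative noise simulated in \cite{GMP}. The separation results are asymptotic, and we do not claim that \eqref{eq:rn} is numerically accurate at moderate sample sizes.
\end{remark}

\section{Proofs}
\label{sec:proofs}

The letter $C$ and the constants in $O(\cdot)$ may depend on the fixed parameters, including an auxiliary parameter $\eta$. They never depend on $n$ or on the signals. Inequalities involving $n$ are meant for $n$ large enough.

\subsection{Three lemmas}

The first lemma is a contour shift.

\begin{lemma}\label{lem:contour}
Let $a>0$. Let $\Psi(\theta,y)$ be a continuous function of $|\operatorname{Im}\theta|\le a$ and $y\in\R/2\pi\Z$, with values in a complex Hilbert space, holomorphic in $\theta$ inside the strip. Assume that $\|\Psi(\theta,y)\|\le N(\operatorname{Re}\theta)$, where $N$ is integrable and vanishes at infinity. If $aK\ge1$, then
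\[
\Bigl\|\int_\R\Psi(\theta,-K\theta)\dd\theta-\int_\R\Psi(\theta,\pi-K\theta)\dd\theta\Bigr\|\le5e^{-aK}\int_\R N .
\]
\end{lemma}

\begin{proof}
The function $I(y)=\int_\R\Psi(\theta,y-K\theta)\dd\theta$ is continuous and periodic. Its $j$th Fourier coefficient is $I_j=\int_\R\Psi_j(\theta)e^{-ijK\theta}\dd\theta$, where $\Psi_j(\theta)$ is the $j$th Fourier coefficient of $\Psi(\theta,\cdot)$. Moving the line of integration to $\operatorname{Im}\theta=-a\operatorname{sign}(j)$ gives $\|I_j\|\le e^{-a|j|K}\int N$. The claim follows from $I(0)-I(\pi)=2\sum_{j\text{ odd}}I_j$.
\end{proof}

The second is a form of the classical logarithmic integral inequality \cite{Koosis}.

\begin{lemma}\label{lem:log}
Let $f\in\F$ be nonzero, let $\omega_0$ maximize $|\hat f|$ on $\R$, and put $Q(u)=\hat f(\omega_0+u)\hat f(\omega_0-u)/\hat f(\omega_0)^2$. For all $0<u_1<u_2$, there is $u\in[u_1,u_2]$ with
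\[
\log\frac1{|Q(u)|}\le\frac{\pi\ell\,u}{\log(u_2/u_1)} .
\]
\end{lemma}

\begin{proof}
The function $Q$ is even and entire, with $Q(0)=1$ and $|Q|\le1$ on $\R$. Moreover, $Q(u)e^{2i\ell u}$ is bounded in the closed upper half-plane. Its log-modulus is therefore at most the Poisson integral of its boundary values. For $y>0$, this reads
\[
\frac2\pi\int_0^\infty\frac{\log(1/|Q(u)|)}{u^2+y^2}\dd u\le2\ell-\frac{\log|Q(iy)|}y .
\]
By evenness, $\log|Q(iy)|=O(y^2)$ as $y\to0$. Monotone convergence gives
\[
\int_0^\infty\frac{\log(1/|Q(u)|)}{u^2}\dd u\le\pi\ell .
\]
If the conclusion failed, the integral over $[u_1,u_2]$ alone would exceed $\pi\ell$.
\end{proof}

The third uses Ruzsa's covering argument \cite{Ruzsa} to pass from doubling at one scale to doubling at a larger scale. This principle is developed for general groups in \cite{BreuillardTointon}. For $E\subset\R$, let $E_j$ be the set of sums of at most $j$ elements of $E$, with $E_0=\{0\}$.

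\begin{lemma}\label{lem:folner}
Let $A\ge1$ and $j\ge10^4$. Let $E\subset\R$ be compact, symmetric and of positive measure, with $\Leb(E_j)\le j^A\Leb(E)$. There is a function $v\ge0$, vanishing outside $E_j$, such that
\[
\|v\|_2=1\qquad\text{and}\qquad\|v(\cdot+\omega)-v\|_2\le C_A/j\quad\text{for all }\omega\in E .
\]
Here $C_A$ depends only on $A$.
\end{lemma}

\begin{proof}
There are at least $\frac12\log_4j$ integers $i\le j/100$ that are powers of $4$. The product of the ratios $\Leb(E_{4i})/\Leb(E_i)$ over these $i$ is at most $j^A$. So one ratio is at most $\Gamma=16^A$, and we fix the corresponding $i$.

Take a maximal set $X\subset E_{3i}$ whose translates $x+E_i$ are disjoint. Then $|X|\le\Gamma$ and $E_{3i}\subset X+E_{2i}$. By induction, $E_{(r+2)i}\subset rX+E_{2i}$, where $rX$ is the $r$-fold sumset. Take $r=\lfloor j/i\rfloor$ and $q=\lceil r/(12\Gamma)\rceil$. An element of $rX$ has the form $\sum_xn_xx$ with $0\le n_x\le r$. Euclidean division gives $n_x=qn'_x+n''_x$, with $n'_x\le12\Gamma$ and $n''_x<r/(12\Gamma)$. Thus $\sum_xn''_xx$ is a sum of at most $ri/4\le j/4$ elements of $E$. Since $2i\le j/50$, the set $E_j$ is covered by at most $(12\Gamma+1)^\Gamma$ translates of $E_{\lfloor j/2\rfloor}$.

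Let $v_0=\sum_{l=0}^{j-1}\mathbf 1_{E_l}$. For $\omega\in E$, we have $|v_0(\cdot+\omega)-v_0|\le\mathbf 1_{E_j}$. Also $v_0\ge j/2$ on $E_{\lfloor j/2\rfloor}$. Hence $v=v_0/\|v_0\|_2$ works with $C_A=2(12\Gamma+1)^{\Gamma/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:prooflower}

\textbf{The signals.} Fix $\eta\in(0,1/10)$ and $w\in(0,1)$. Set
\[
b=\frac{(1+\eta)M}\ell,\qquad a=\frac{(1-\eta)\pi}{2b},\qquad W=W_n,\qquad K=(1+4\eta)K_n .
\]
These choices give
\begin{equation}\label{eq:params}
2aW\le(1-\eta)M,\qquad2aK\ge(1+\eta)L .
\end{equation}
Let $q_0$ be the positive multiple of $e^{-\cosh t}$ with $\|q_0\|_2^2=2$, and let $q(t)=\sqrt b\,q_0(bt)$. Define
\begin{align*}
U(t)&=A_1q(t)\cos(Wt),&A_1&=(1-\eta)R\sqrt{1-w}\;W^{-s},\\
V(t)&=A_2q(t)\cos(Kt),&A_2&=(1-\eta)R\sqrt w\;K^{-s}.
\end{align*}
Let $\chi$ be a fixed smooth real function supported in $[-\ell,\ell]$ and equal to $1$ for $|t|\le\ell(1+\eta/2)/(1+\eta)$. We take
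\[
f_n=\chi(U+V),\qquad g_n=\chi(U-V).
\]
Where $\chi\ne1$, we have $\cosh(bt)\ge L^{1+\eta/2}/2$. Differentiating $U$ or $V$ only produces factors bounded by polynomials in $b$, $K$ and $\cosh(bt)$. Therefore, for every $p>0$,
\begin{equation}\label{eq:trunc}
\|(1-\chi)U\|_{H^s}+\|(1-\chi)V\|_{H^s}=O(n^{-p}).
\end{equation}

For $\Omega\in\{W,K\}$, the Fourier transform of $q(t)\cos(\Omega t)$ is
\[
F_\Omega(\omega)=\frac1{2\sqrt b}\Bigl[\hat q_0\Bigl(\frac{\omega-\Omega}b\Bigr)+\hat q_0\Bigl(\frac{\omega+\Omega}b\Bigr)\Bigr].
\]
Let $\mu_\Omega$ be the image of $|F_\Omega|^2\dd\omega/(2\pi)$ under $\omega\mapsto|\omega|/\Omega$. Since $\hat q_0$ is a Schwartz function and $\Omega/b\to\infty$, the measure $\mu_\Omega$ converges to the unit mass at $1$, weakly and in all nonnegative moments. Since $(K-W)/b$ is of order $L$, we also have
\begin{equation}\label{eq:cross}
\int(1+\omega^2)^s|\hat U|\,|\hat V|\dd\omega=O(L^{-p})\qquad\text{for every }p>0 .
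\end{equation}
Thus $\|f_n\|_{H^s}$ and $\|g_n\|_{H^s}$ tend to $(1-\eta)R$, and $f_n,g_n\in\F$.

\medskip
\textbf{Their distance.} By \eqref{eq:trunc} and \eqref{eq:cross}, uniformly in $\tau$ and for every $p$,
\[
\|\varphi_\tau f_n-g_n\|_2^2=\|\varphi_\tau U-U\|_2^2+\|\varphi_\tau V+V\|_2^2+O(L^{-p}).
\]
Put $x=K|\tau|$ and $A_0=A_1W/K$. We claim that, uniformly,
\begin{align}
\|\varphi_\tau U-U\|_2^2&\ge(1-o(1))A_0^2\min(x,\pi)^2&&\text{for all }\tau,\label{eq:U}\\
\|\varphi_\tau V+V\|_2^2&=A_2^2\,(2+2\cos x+o(1))&&\text{for }x\le\pi.\label{eq:V}
\end{align}
The two left sides equal $A_1^2\int4\sin^2(yW\tau/2)\dd\mu_W(y)$ and $A_2^2\int(2+2\cos xy)\dd\mu_K(y)$. This proves \eqref{eq:V}. For $|\tau|\le1/W$, it also proves \eqref{eq:U}: restrict to $y$ near $1$, and use the monotonicity of the sine and $W/K\to0$. For $|\tau|>1/W$, shifting $\chi U$ by $\lceil2\ell W\rceil\tau$ makes it orthogonal to $\chi U$. The triangle inequality gives
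\[
\lceil2\ell W\rceil\,\|\varphi_\tau(\chi U)-\chi U\|_2\ge\sqrt2\,\|\chi U\|_2 .
\]
So $\|\varphi_\tau U-U\|_2\ge A_1/(CW)$, which implies \eqref{eq:U} because $W^2/K\to0$.

Note that $A_2/A_0=\sqrt{w/(1-w)}\,(K/W)^{1-s}$. There are three cases.
\begin{itemize}
\item If $s<1$, then $A_2/A_0\to\infty$. The term \eqref{eq:V} dominates when $x$ stays below $\pi$ by a fixed amount, and \eqref{eq:U} handles the other values. Hence $d(f_n,g_n)\ge(\pi-o(1))A_0$. We take $w$ close to $0$.
\item If $s>1$, then $A_0/A_2\to\infty$. The term \eqref{eq:U} dominates when $x$ stays away from $0$, and \eqref{eq:V} handles the other values. Hence $d(f_n,g_n)\ge(2-o(1))A_2$. We take $w$ close to $1$.
\item If $s=1$, take $w=x_*/(x_*+\sin x_*)$. As $\sin x/x$ decreases on $(0,\pi]$, the function $(1-w)x^2+w(2+2\cos x)$ has its minimum over $[0,\pi]$ at $x_*$. Its value there is $x_*^2$, since $2+2\cos x_*=x_*^2$. Hence $d(f_n,g_n)\ge(1-\eta-o(1))x_*R/K$.
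\end{itemize}
In each case, $d(f_n,g_n)\ge(1-\varepsilon)r_n$ if $\eta$ is small enough.

\medskip
\textbf{Their laws.} Introduce the functions
\[
H(\theta,y):t\mapsto U(t-\theta)+A_2\,q(t-\theta)\cos(Kt+y).
\]
For real $\theta$,
\[
H(\theta,-K\theta)=\varphi_\theta(U+V),\qquad H(\theta,\pi-K\theta)=\varphi_\theta(U-V).
\]
As a map into complex $L^2(\R)$, $H$ is holomorphic in $\theta$ for $|\operatorname{Im}\theta|<\pi/(2b)$. Let $q^*(t)=\sqrt b\,\exp(-\sin(\eta\pi/2)\cosh bt)$, whose $L^2$ norm does not depend on $n$. Since $\operatorname{Re}\cosh(u+iv)=\cosh u\cos v$, we obtain from \eqref{eq:params} that, for $|\operatorname{Im}\theta|\le a$,
\begin{equation}\label{eq:H}
|H(\theta,y)(t)|\le Ce^{aW}q^*(t-\operatorname{Re}\theta),\qquad\|H(\theta,y)\|_2^2\le CL^{1-\eta}.
\end{equation}

Let $\varpi$ be the probability density proportional to $e^{-\cosh b\theta}$, or a fixed Gaussian density. In both cases, $\sup_{|v|\le a}|\varpi(\theta+iv)|$ vanishes at infinity and has integral $O(1)$. Let $P_\pm$ be the laws of the recording on the whole line, with signals $U\pm V$ and shift density $\varpi$.

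We bound their $\chi^2$ divergence by centering and Jensen's inequality, as in \cite{BNR}. Put $\bar h=\int\varphi_\theta(U+V)\,\varpi(\theta)\dd\theta$, and let $P_0$ be the law of $\bar h$ observed in white noise of level $\sigma$. For complex $h\in L^2(\R)$, define
\[
\mathcal E(h)=\exp\Bigl(\frac1{\sigma^2}\int h\,(\mathrm dX-\bar h\dd t)-\frac1{2\sigma^2}\int h^2\Bigr).
\]
The map $\mathcal E$ is holomorphic with values in $L^2(P_0)$, and a Gaussian integral gives $\|\mathcal E(h)\|_{L^2(P_0)}^2=\exp(\|h\|_2^2/\sigma^2)$. Set $\Psi(\theta,y)=\varpi(\theta)\,\mathcal E(H(\theta,y)-\bar h)$. By the Cameron--Martin formula, the densities of $P_\pm$ with respect to $P_0$ are
\[
p_+=\int_\R\Psi(\theta,-K\theta)\dd\theta,\qquad p_-=\int_\R\Psi(\theta,\pi-K\theta)\dd\theta .
\]
By the choice of $\bar h$, Jensen's inequality gives $p_+\ge\exp(-R^2/(2\sigma^2))$. Lemma~\ref{lem:contour}, \eqref{eq:params} and \eqref{eq:H} now yield
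\[
\int\frac{(p_--p_+)^2}{p_+}\dd P_0\le C\exp\bigl(-2aK+CL^{1-\eta}\bigr)=o(1/n).
\]
Hence $\|P_+^{\otimes n}-P_-^{\otimes n}\|_{\mathrm{TV}}\to0$.

The laws of two signals $h,h'$ in white noise are at total variation distance at most $\|h-h'\|_2/\sigma$. By \eqref{eq:trunc}, replacing $U\pm V$ by $f_n,g_n$ changes each one-observation law by $o(1/n)$. This proves the statement for Gaussian shifts. For the first choice of $\varpi$, let $\nu_n$ be its conditional law on $[-\ell,\ell]$. This law is admissible, and the discarded mass is $o(1/n)$. Restricting the recording to $[-T,T]$ cannot increase total variation.

Finally, the statement on tests follows by comparing the null pair $(P_{f_n,\nu_n},P_{f_n,\nu_n})$ with the alternative $(P_{f_n,\nu_n},P_{g_n,\nu_n})$. \qed

\subsection{Proof of Proposition~\ref{prop:stability}}

We drop the index $n$ from the signals and write $\delta=\delta_{C_0}(f,g)$. Increasing $C_0$, we may assume that $C_0\ge\sqrt{2\ell}\,R$. Fix $\eta\in(0,1/10)$. A quantity is called \emph{negligible} if it is $O(n^{-p})$ for some fixed $p>0$.

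\medskip
\textbf{Step 1: reduction to phases.} Where $\hat f(\omega)\ne0$, let $z(\omega)$ be the complex number of modulus one with the same argument as $\hat g(\omega)/\hat f(\omega)$, and set $z(\omega)=1$ if $\hat g(\omega)=0$. Then $z(-\omega)=\overline{z(\omega)}$. The invariant with frequencies $(\omega,-\omega)$ shows that $|\hat f(\omega)|-|\hat g(\omega)|$ is negligible, uniformly for $|\omega|$ bounded by any fixed power of $L$.

Let $\mathrm d\mu=|\hat f|^2\dd\omega/(2\pi)$ and
\[
E=\{\omega:|\omega|\le L^N,\ |\hat f(\omega)|\ge L^{-N}\}.
\]
This set is compact and symmetric. We have $\mu(E^c)\le R^2L^{-2Ns}+L^{-N}$, and we fix $N=N(s)$ so that this is at most $L^{-2s-4}=o(r_n^2)$. The integral of $|\hat g|^2/(2\pi)$ over $E^c$ obeys the same bound up to a negligible term. By Plancherel's theorem,
\begin{equation}\label{eq:phases}
d(f,g)\le\inf_{\tau\in\R}\Bigl(\int_E|e^{i\omega\tau}-z(\omega)|^2\dd\mu(\omega)\Bigr)^{1/2}+o(r_n).
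\end{equation}
If $\Leb(E)\le L^{-2s-4}$, this is $o(r_n)$. We therefore assume that $\Leb(E)>L^{-2s-4}$.

A \emph{word} is a finite sequence $\w=(\omega_1,\dots,\omega_j)$ of real numbers, its letters, at which $\hat f$ does not vanish. Define
\[
\Sigma(\w)=\sum_i\omega_i,\qquad z(\w)=\prod_iz(\omega_i),\qquad
\cost(\w)=\sum_i\Bigl(M+\log\frac{C_0^2(1+|\omega_i|)^4}{|\hat f(\omega_i)|^2}\Bigr).
\]
Words are multiplied by concatenation. Changing the sign of every letter gives a word $\overline\w$ with the same cost, the opposite sum and the conjugate phase. Each letter costs at least $M$, and each letter in $E$ costs $O(M)$.

Put $\epsilon_n=n^{-\eta/3}$. We claim that
\begin{equation}\label{eq:relation}
\Sigma(\w)=0\ \text{ and }\ \cost(\w)\le(1-\eta)L\quad\Longrightarrow\quad|z(\w)-1|\le\epsilon_n .
\end{equation}
Indeed, such a word has length $j\le L$, so $j!\le e^{jM}$. Dividing the inequality that defines $\delta$ by $\prod_i|\hat f(\omega_i)|$ gives $|1-rz(\w)|\le\delta e^{\cost(\w)/2}$ for some $r\ge0$. For $|z|=1$, we have $|1-z|\le|1-rz|+|r-1|\le2|1-rz|$. The claim follows from the assumption on $\delta$.

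\medskip
\textbf{Step 2: choice of a time origin.} Let $\omega_0$ maximize $|\hat f|$, and put $x_0=1/(2\ell)$. Bernstein's inequality $\|\hat f'\|_\infty\le\ell\|\hat f\|_\infty$ shows that $|\hat f|\ge L^{-N}/2$ on $[\omega_0,\omega_0+x_0]$. The Sobolev bound then forces $|\omega_0|\le L^C$. In particular, $\hat g$ does not vanish on this interval and $z$ is continuous there.

For $0\le x\le x_0$, the word $\mathbf e(x)=(\omega_0+x,-\omega_0)$ has sum $x$ and cost $O(M)$. Write $z(\mathbf e(x))=e^{i\psi(x)}$, with $\psi$ continuous and $\psi(0)=0$. Apply \eqref{eq:relation} to $\mathbf e(x)\,\mathbf e(y)\,\overline{\mathbf e(x+y)}$. The quantity $\psi(x+y)-\psi(x)-\psi(y)$ is then within $2\epsilon_n$ of $2\pi\Z$. It is continuous and vanishes at the origin, so
\[
|\psi(x+y)-\psi(x)-\psi(y)|\le2\epsilon_n\qquad(x,y\ge0,\ x+y\le x_0).
\]

Multiplying $z(\omega)$ by $e^{-i\omega t}$ affects neither \eqref{eq:phases} nor \eqref{eq:relation}. We do this with $t=\psi(x_0)/x_0$, and may thus assume that $\psi(x_0)=0$. Suppose that $|\psi|$ attains its maximum $\psi^*$ at $x$. At $x'=\min(x,x_0-x)$, we have $|\psi(x')|\ge\psi^*-2\epsilon_n$. Comparing $\psi(2x')$ with $2\psi(x')$ gives $2(\psi^*-2\epsilon_n)\le\psi^*+2\epsilon_n$. Hence $\psi^*\le6\epsilon_n$.

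By concatenating these words or their opposites, we obtain for every $x\in\R$ a word $\mathbf e(x)$ with
\begin{equation}\label{eq:short}
\Sigma(\mathbf e(x))=x,\qquad\cost(\mathbf e(x))\le C(1+|x|)M,\qquad|z(\mathbf e(x))-1|\le C(1+|x|)\epsilon_n .
\end{equation}

\medskip
\textbf{Step 3: reaching high frequencies.} Call a word $\w_0$ a \emph{stride} if $1\le\Sigma(\w_0)\le L/M^2$ and $\cost(\w_0)\le L/M$. Its \emph{unit cost} is $\kappa=\cost(\w_0)/\Sigma(\w_0)$. If a stride of unit cost $\kappa$ exists, then every word $\w$ satisfies
\begin{equation}\label{eq:reach}
\cost(\w)+\kappa|\Sigma(\w)|\le(1-2\eta)L\quad\Longrightarrow\quad|z(\w)-1|\le CL^2\epsilon_n .
\end{equation}
To see this, put $u=\Sigma(\w_0)$. The word $\w_0\,\mathbf e(-u)$ has sum zero and cost $O(L/M)$. By \eqref{eq:relation} and \eqref{eq:short}, $|z(\w_0)-1|\le CL\epsilon_n$. We may assume that $\Sigma(\w)\ge0$, and write $\Sigma(\w)=lu+x$ with $l$ an integer and $0\le x<u$. Then $l\cost(\w_0)\le\kappa\Sigma(\w)$, so $l\le L$. The word $\w\,\overline{\w_0}^{\,l}\,\mathbf e(-x)$ has sum zero and cost at most $(1-2\eta)L+O(L/M)$. Applying \eqref{eq:relation} and \eqref{eq:short} again proves \eqref{eq:reach}.

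Now take $u\in[M^3,L/(2M^2)]$ as in Lemma~\ref{lem:log}. The word $(\omega_0+u,-\omega_0+u)$ has sum $2u$ and cost
\[
2\log\frac1{|Q(u)|}+O(M)\le2u\,\frac{(1+o(1))\pi\ell}M .
\]
It is therefore a stride, with
\begin{equation}\label{eq:kappa}
\kappa\le(1+o(1))\frac{\pi\ell}M,\qquad\text{where}\qquad\frac{\pi\ell}M=\frac L{K_n}=\frac M{W_n}.
\end{equation}

\medskip
\textbf{Step 4: the case $s\ge1$.} Put $K=(1-4\eta)K_n$. By \eqref{eq:reach} and \eqref{eq:kappa}, applied to words of one letter, $z(\omega)-1$ is negligible, uniformly on $E\cap[-K,K]$.

If $s>1$, choose $\tau=0$ in \eqref{eq:phases}. Since $\mu(|\omega|>K)\le R^2K^{-2s}$, we get $d(f,g)\le2RK^{-s}+o(r_n)$.

If $s=1$, average the integral in \eqref{eq:phases} over $\tau=\pm x_*/K$, and put $y=|\omega|x_*/K$. For $|\omega|\le K$, the integrand is at most $y^2$ plus a negligible term. For $|\omega|>K$, its average is
\[
2-2\operatorname{Re}z(\omega)\cos y\le2+2|\cos y|\le y^2 .
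\]
The last inequality holds for all $y\ge x_*$. It is an equality at $x_*$, its left side is $2$-Lipschitz, and its right side has derivative at least $2x_*>2$. Since $\int\omega^2\dd\mu\le R^2$, we get $d(f,g)\le x_*R/K+o(r_n)$.

In both cases, letting $\eta\to0$ concludes the proof.

\medskip
\textbf{Step 5: the case $s<1$.} Here $r_n=\pi RW_n^{-s}M/L$. Fix $J\ge1$, and define
\[
E'=\{\omega\in E:|\omega|\le JW_n,\ |\hat f(\omega)|\ge M^{-3}\},\qquad W=\max\bigl(E'\cup\{W_n\}\bigr).
\]
Since $s<1$,
\begin{equation}\label{eq:rest}
\mu(E\setminus E')\le R^2(JW_n)^{-2s}+JW_nM^{-6}=\bigl(R^2J^{-2s}+o(1)\bigr)W_n^{-2s}.
\end{equation}
There is a stride of unit cost at most $(1+o(1))M/W$. If $W=W_n$, this is \eqref{eq:kappa}. Otherwise $W\in E'$, and we take the one-letter word $(W)$, whose cost is $M+O(\log M)$.

Put $K=(1-4\eta)WL/M$ and $j=\lfloor c_1L/M\rfloor$. The constant $c_1>0$ is chosen, independently of $J$, so that $2j+1$ letters from $E$ cost at most $\eta L$. By \eqref{eq:reach},
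\begin{equation}\label{eq:local}
z(\w)-1\ \text{ is negligible, uniformly over words of at most $2j+1$ letters from $E$ with }|\Sigma(\w)|\le K .
\end{equation}
We have $\Leb(E_j)\le2jL^N$ and $\Leb(E)>L^{-2s-4}$. So Lemma~\ref{lem:folner} applies with $A$ depending only on $s$, and provides a function $v$. Define
\[
v_1(x)=\sqrt{2/K}\,\cos(\pi x/K)\,\mathbf 1_{\{|x|<K/2\}},\qquad u_0=\sqrt{v_1^2*v^2}.
\]
Then $\|u_0\|_2=1$ and $\|v_1'\|_2=\pi/K$. The reverse triangle inequality, applied to $u_0(x)=\|v_1(x-\cdot)\,v\|_2$, gives $\|u_0(\cdot+\omega)-u_0\|_2\le\|v_1(\cdot+\omega)-v_1\|_2$. The same holds with $v$ in place of $v_1$. Thus, for $\omega\in E$,
\begin{equation}\label{eq:u0}
\|u_0(\cdot+\omega)-u_0\|_2\le\min\Bigl(\frac{\pi|\omega|}K,\frac{C_A}j\Bigr).
\end{equation}

The function $u_0$ vanishes outside $\mathcal O=E_j+(-K/2,K/2)$. This open set is the union of countably many intervals $\Sigma(\w)+(-K/2,K/2)$, where $\w$ has at most $j$ letters, all from $E$. For $x\in\mathcal O$, let $\w_x$ be the word of the first such interval containing $x$. Set $u(x)=u_0(x)z(\w_x)$ on $\mathcal O$ and $u=0$ elsewhere. This defines a measurable function with $\|u\|_2=1$.

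If $\omega\in E$ and $x,x+\omega\in\mathcal O$, then \eqref{eq:local} applies to the concatenation of $\w_x$, the letter $\omega$ and $\overline{\w_{x+\omega}}$. Hence, for some negligible $\epsilon'_n$,
\[
|u(x+\omega)-z(\omega)u(x)|\le|u_0(x+\omega)-u_0(x)|+\epsilon'_nu_0(x).
\]
This inequality also holds when one of the two points is outside $\mathcal O$. Draw $\tau$ with probability density $|\hat u|^2/(2\pi)$. Plancherel's theorem and \eqref{eq:u0} give, for $\omega\in E$,
\[
\bigl(\mathbb E|e^{i\omega\tau}-z(\omega)|^2\bigr)^{1/2}=\|u(\cdot+\omega)-z(\omega)u\|_2\le\min\Bigl(\frac{\pi|\omega|}K,\frac{C_A}j\Bigr)+\epsilon'_n .
\]

On $E'$, we use the first bound. There $\omega^2\le|\omega|^{2s}W^{2-2s}$, and $W\ge W_n$, so
\[
\int_{E'}\frac{\pi^2\omega^2}{K^2}\dd\mu\le\frac{\pi^2R^2W^{-2s}M^2}{(1-4\eta)^2L^2}\le\frac{r_n^2}{(1-4\eta)^2}.
\]
On $E\setminus E'$, we use the second bound and \eqref{eq:rest}. Averaging the integral in \eqref{eq:phases} over $\tau$, we obtain
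\[
\limsup_n\frac{d(f,g)^2}{r_n^2}\le\frac1{(1-4\eta)^2}+\frac{C_A^2}{\pi^2c_1^2}\,J^{-2s}.
\]
Let $J\to\infty$, and then $\eta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:mmd}}

For a standard normal variable $Z$, $x\in\R$ and $v>0$,
\[
\mathbb E\exp\Bigl(-\frac{(x+\sqrt2\sigma Z)^2}{2v}\Bigr)=\Bigl(1+\frac{2\sigma^2}v\Bigr)^{-1/2}\exp\Bigl(-\frac{x^2}{2(v+2\sigma^2)}\Bigr).
\]
Apply this to each coordinate in the real Fourier basis of the circle, with $v=\gamma^2(1+\xi^2)$. For two signals $h,h'$ on the circle, observed in independent noises and filtered as in \eqref{eq:filter}, the expected value of $k$ is
\[
c_2\exp\Bigl(-\frac12\sum_{\xi\in\Lambda}\beta_\xi|\hat h(\xi)-\widehat{h'}(\xi)|^2\Bigr),\qquad\beta_\xi=\frac1{2T(\gamma^2(1+\xi^2)+2\sigma^2)} .
\]
The constant $c_2$ is positive because $\sum_\xi(1+\xi^2)^{-1}<\infty$.

Let $e_f=\exp(-\frac12\sum_\xi\beta_\xi|\hat f(\xi)|^2)$, which is at least $\exp(-R^2/(2\gamma^2))$. Put
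\[
\Delta_j(\omega_1,\dots,\omega_j)=e_f\prod_i\hat f(\omega_i)-e_g\prod_i\hat g(\omega_i),\qquad\Delta_0=e_f-e_g .
\]
Expand the exponential of the cross term and average over uniform rotations. Only frequencies with sum zero remain, which gives
\begin{equation}\label{eq:expansion}
D(f,g)^2=c_2\sum_{j\ge0}\frac1{j!}\sum_{\substack{\xi\in\Lambda^j\\\xi_1+\dots+\xi_j=0}}|\Delta_j(\xi)|^2\prod_{i=1}^j\beta_{\xi_i}.
\end{equation}
In particular, $|\Delta_0|+|\Delta_1(0)|\le CD(f,g)$.

Let $j\ge2$, and set $\omega_1=-(\omega_2+\dots+\omega_j)$. As a function of $(\omega_2,\dots,\omega_j)$, the product $\prod_{i=1}^j\hat f(\omega_i)$ is the Fourier transform of
\[
(t_2,\dots,t_j)\mapsto\int f(t)\prod_{i=2}^jf(t+t_i)\dd t .
\]
This function is integrable and supported in $[-2\ell,2\ell]^{j-1}$. Since $T>2\ell$, there is $\zeta\in C_c^\infty(-T,T)$ equal to $1$ on $[-2\ell,2\ell]$. Expanding each $\zeta(t)e^{-i\omega_it}$ in a Fourier series on $[-T,T]$ gives
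\[
\Delta_j(\omega)=\sum_{\substack{\xi\in\Lambda^j\\\xi_1+\dots+\xi_j=0}}\Delta_j(\xi)\prod_{i=2}^j\frac{\hat\zeta(\omega_i-\xi_i)}{2T}.
\]
We have $\beta_{\xi_i}^{-1}\le C(1+|\xi_i|)^2$ and $1+|\xi_1|\le\prod_{i\ge2}(1+|\xi_i|)$. Since $\hat\zeta$ decays rapidly,
\[
\sum_{\xi_i\in\Lambda}(1+|\xi_i|)^4|\hat\zeta(\omega_i-\xi_i)|^2\le C(1+|\omega_i|)^4 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:expansion} therefore give
\[
|\Delta_j(\omega)|\le D(f,g)\,\sqrt{j!}\;C^j\prod_i(1+|\omega_i|)^2 .
\]
The proposition follows from
\begin{equation}\label{eq:normalize}
\Bigl|\prod_i\hat f(\omega_i)-\prod_i\hat g(\omega_i)\Bigr|\le\frac1{e_f}\Bigl(|\Delta_j(\omega)|+|\Delta_0|\,(\sqrt{2\ell}\,R)^j\Bigr).
\end{equation}
\qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:estimation}}

Under $\mathcal H_0$, the signal $g$ is a translate of $f$. As noted in Section~\ref{sec:model}, the $2n$ features are then i.i.d., so the test has level $\alpha$.

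By Propositions~\ref{prop:stability} and~\ref{prop:mmd}, for large $n$ and all $f,g\in\F$,
\begin{equation}\label{eq:separation}
d(f,g)\ge(1+\varepsilon)r_n\quad\Longrightarrow\quad nD(f,g)^2\ge L .
\end{equation}
Indeed, a subsequence of counterexamples would contradict Proposition~\ref{prop:stability}.

Consider such an alternative and write $D=D(f,g)$. All inner products between features lie in $[0,1]$. Hence the statistic \eqref{eq:stat} differs by at most $2/n$ from $\|\bar\Phi-\bar\Phi'\|^2$, where bars denote sample means. The same is true after any permutation. By independence,
\[
\mathbb E\|\bar\Phi-\bar\Phi'-(m_f-m_g)\|^2\le2/n .
\]
So $\|\bar\Phi-\bar\Phi'\|^2\ge D^2/4$, except with probability at most $8/(nD^2)$.

A uniform permutation assigns to the features random signs whose pairwise correlations equal $-1/(2n-1)$. Conditionally on the features, the permuted value of $\|\bar\Phi-\bar\Phi'\|^2$ therefore has mean at most $2/n$. It exceeds $D^2/8$ with probability at most $16/(nD^2)$.

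Once $nD^2>32$, the observed statistic thus exceeds all $B$ permuted statistics, except with probability at most $(8+16B)/(nD^2)$. In that event the test rejects, because $1/(B+1)\le\alpha$. Together with \eqref{eq:separation}, this proves Theorem~\ref{thm:upper}.

\medskip
For the corollary, take a countable subset of $\F$ whose mean features are dense in $\{m_h:h\in\F\}$. Let $\tilde f_n$ be its first element that minimizes $\|m_h-\bar\Phi\|$ to within $1/n$. Then $D(\tilde f_n,f)\le2\|\bar\Phi-m_f\|+1/n$. Since $\mathbb E\|\bar\Phi-m_f\|^2\le1/n$, the upper bound follows from \eqref{eq:separation} and Markov's inequality.

For the lower bound, take the signals of Theorem~\ref{thm:lower}. The events $\{d(\tilde f_n,f_n)<(1-\varepsilon)r_n/2\}$ and $\{d(\tilde f_n,g_n)<(1-\varepsilon)r_n/2\}$ are disjoint. Their probabilities under the respective laws therefore sum to at most $1+o(1)$. \qed

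\subsection{Proof of Theorem~\ref{thm:weighted}}

For complex $h\in L^2(\R)$, define
\[
\Phi(h)=\exp\Bigl(-\frac1{2\gamma^2}\int h^2\Bigr)\Bigl(\frac{h^{\otimes j}}{\gamma^j\sqrt{j!}}\Bigr)_{j\ge0}\in\bigoplus_{j\ge0}L^2(\R^j).
\]
This map is holomorphic and satisfies $\|\Phi(h)\|\le\exp(\|h\|_2^2/\gamma^2)$. On real functions, it is a feature map of $k$. Consequently,
\[
D_\rho(f,g)=\|\Phi_\rho(f)-\Phi_\rho(g)\|,\qquad\text{where}\qquad\Phi_\rho(f)=\int_\R\rho(\varphi_\tau f)\,\Phi(\varphi_\tau f)\dd\tau .
\]

\medskip
\textbf{Lower bound.} We use the notation of Section~\ref{sec:prooflower}. Extend $\rho$ to complex functions by the formula in \eqref{eq:rho}, and set $\Psi(\theta,y)=\rho(H(\theta,y))\,\Phi(H(\theta,y))$. By \eqref{eq:H}, Lemma~\ref{lem:contour} applies with
\[
N(\theta)=e^{CL^{1-\eta}}\int q^*(t-\theta)^2e^{-t^2/(2c^2)}\dd t .
\]
With \eqref{eq:params}, it gives $\|\Phi_\rho(U+V)-\Phi_\rho(U-V)\|^2=o(1/n)$.

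For real $h,h'$, we have $\|\Phi(h)\|=1$ and $\|\Phi(h)-\Phi(h')\|\le\|h-h'\|_2/\gamma$. Hence
\[
\|\Phi_\rho(h)-\Phi_\rho(h')\|\le c\sqrt{2\pi}\,\bigl(\|h^2-h'^2\|_1+\|h'\|_2^2\,\|h-h'\|_2/\gamma\bigr),
\]
so $\Phi_\rho$ is Lipschitz on bounded sets of real functions. By \eqref{eq:trunc}, $D_\rho(f_n,g_n)^2=o(1/n)$. As $d(f_n,g_n)\ge(1-\varepsilon)r_n$ and $\varepsilon$ is arbitrary, the lower bound follows.

\medskip
\textbf{Upper bound.} Let $f,g\in\F$ satisfy $D_\rho(f,g)^2\le1/n$. If both norms are at most $L^{-s-2}$, then $d(f,g)=o(r_n)$. So assume that $\|f\|_2>L^{-s-2}$. Define
\[
\mathcal M_j(f)=e^{-\|f\|_2^2/(2\gamma^2)}\int_\R\rho(\varphi_\tau f)\,(\varphi_\tau f)^{\otimes j}\dd\tau,
\qquad
e_f=\mathcal M_0(f)=c\sqrt{2\pi}\,\|f\|_2^2\,e^{-\|f\|_2^2/(2\gamma^2)} .
\]
Then $e_f\ge L^{-C}$, $|e_f-e_g|\le n^{-1/2}$, and $\|\mathcal M_j(f)-\mathcal M_j(g)\|_2\le\gamma^j\sqrt{j!/n}$ for $j\ge1$.

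The functions $\mathcal M_j(f)$ and $\mathcal M_j(g)$ are supported in $\{t\in\R^j:\max_i|t_i-t_1|\le2\ell\}$. The part of this set where $|t_1|\le L$ has volume $2L(4\ell)^{j-1}$. Only shifts with $|\tau|>L-\ell$ contribute to the other part. For these shifts, $\rho(\varphi_\tau f)$ and $\rho(\varphi_\tau g)$ are at most $R^2\exp(-(|\tau|-\ell)^2/(2c^2))$. So the $L^1$ norms of both functions on that part are at most $C^j/n$. By the Cauchy--Schwarz inequality,
\[
\|\mathcal M_j(f)-\mathcal M_j(g)\|_1\le C^j\sqrt{j!}\,\sqrt{L/n}.
\]

At frequencies with sum zero, the Fourier transform of $\mathcal M_j(f)$ equals $e_f\prod_i\hat f(\omega_i)$. Inequality \eqref{eq:normalize}, with the present values of $e_f$ and $e_g$, therefore gives $\delta_{C_0}(f,g)\le L^Cn^{-1/2}$ for a fixed $C_0$. Applying Proposition~\ref{prop:stability} to a sequence of pairs that nearly attain the supremum completes the proof. \qed

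\end{document}
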